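# Limited-Memory Curvature Recycling in Douglas–Rachford Splitting: A Worst-Case Square-Root Law for Transported L-BFGS Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

For the problem
$$\min_{x\in\mathbb R^n} f(x)+g(x),$$
with $f$ strongly convex, smooth and $C^2$ and with $g$ convex, curvature-recycling Douglas–Rachford splitting (CR-DRS) replaces each proximal solve for $f$ by one transported quasi-Newton step. A certificate and a gradient fallback protect that step. It was left open whether L-BFGS satisfies the transported Dennis–Moré condition on which the local theory rests.

We show that no finite memory guarantees this condition, and we quantify the failure. The tracking ratio is the error of the transported step divided by the error of the warm start. Consider undamped L-BFGS with the last $M$ pairs, bounded conditioning and scaling, and a sufficiently long fallback. On every convergent run, the asymptotic root mean square of the ratio is $O(\min\{1,\sqrt{n/M}\})$.

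Two families of $\ell_1$-regularized quadratics attain this order. In the first, $n\ge5$ and the certificate tolerance is below a constant multiple of the bound. Every step is then rejected, from an open set of starting points. In the second, $n\ge3$, $M\ge Cn\log n$, and the starting point and initial memory are specially chosen. Every step is accepted, and the ratio stays of order $\sqrt{n/M}$ although exact Douglas–Rachford splitting has a one-dimensional active subspace.

## 1. Introduction

Let $f\in C^2(\mathbb R^n)$ be strongly convex with a Lipschitz gradient, and let $g$ be proper, closed, and convex. Douglas–Rachford splitting (DRS) solves
$$\min_x f(x)+g(x) \tag{1.1}$$
through the proximal maps $P_{\gamma f}$ and $P_{\gamma g}$. When gradients of $f$ are expensive, most of the work goes into the points $p_k=P_{\gamma f}z_k$, where $z_k$ is the DRS state.

Maharramov's CR-DRS [1] keeps one quasi-Newton model for all these proximal problems. It takes a single step from the previous approximation $x_{k-1}$ to a candidate $\widehat x_k$. A candidate that fails a certificate with tolerance $\theta_Q$ is replaced by $b$ gradient steps. The quality of the candidate is measured by the *tracking ratio*
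$$t_k:=\frac{\|\widehat x_k-p_k\|}{\|x_{k-1}-p_k\|}. \tag{1.2}$$

Theorem 4.1 of [1] gives $t_k\to0$ under a transported Dennis–Moré condition. Section 5 of [1] reduces this condition to learning the Hessian on an active subspace selected by the local DRS dynamics. It proves a learning result for symmetric-rank-one updates on quadratics and asks for an analogue for BFGS and L-BFGS. The experiments in [1] use L-BFGS. We answer the L-BFGS part of the question in the negative and find the worst-case dependence on the memory $M$ and the dimension $n$.

The mechanism is as follows. An oscillating component that carries a fraction $w$ of the squared length of each step is learned at a rate of about $w$ per stored pair. If $w$ is of order $1/M$, pairs are discarded before the learning is complete. There is room for order $n$ such components, and together they leave an error of order $\sqrt{n/M}$.

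We prove four statements about undamped steps built from the last $M$ pairs.

1. **Upper bound.** On every convergent run with a sufficiently long fallback, the asymptotic root mean square of $t_k$ is $O(\min\{1,\sqrt{n/M}\})$. The constant depends only on the curvature and scaling bounds.
2. **Permanent rejection.** For $n\ge5$, large $b$, and $\theta_Q<c\min\{1,\sqrt{n/M}\}$, there is a problem on which this order is attained and every candidate is rejected. This happens from an open set of starting points with empty memory.
3. **A small active subspace does not improve the order.** For any fixed tolerance, $n\ge3$, and $M\ge Cn\log n$, there is a run with a prepared initial memory on which all candidates are accepted and $t_k\asymp\sqrt{n/M}$. The Hessian is diagonal, the solution has one nonzero entry, and exact DRS approaches it along a line.
4. **One problem defeats every memory.** On a fixed problem in two variables, with tight inner tolerances, $t_k\not\to0$ for every finite $M$, every initial memory, and every starting point in an explicit local cone.

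All examples are $\ell_1$-regularized quadratics with bounded condition number and strict complementarity.

The closest earlier result is [1, Remark 5.1]. It exhibits one DRS step in an unlearned direction and leaves open whether the failure can persist. L-BFGS was introduced and analyzed for a fixed objective in [2,3]. The examples of Asl and Overton [4] concern a fixed nonsmooth objective, and those of Liu, Li and Wen [5] concern full-memory BFGS. We know of no earlier bound on (1.2) that is sharp in $n$ and $M$.

Several tools are borrowed. The projection form of the update and the Frobenius-norm telescoping come from classical quasi-Newton theory [6,7]. Products of projections along a stationary sequence appear in the Kaczmarz method [8] and in quantum recurrence [9], with the renewal identity used in Section 4. Self-similar orbits underlie the BFGS counterexamples of Dai [10] and Mascarenhas [11]. Spiralling splitting trajectories are described in [12], and the secular equation of Section 5 is standard [13].

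Section 2 fixes the method and the test problems. Sections 3–6 prove the four statements in order. Section 7 records their scope.

## 2. Certified CR-DRS with limited memory

### 2.1. Notation and algorithmic parameters

Let $f$ be $\sigma$-strongly convex and $\beta$-smooth, and fix $\gamma,\alpha>0$. Put
$$\phi_k(x)=\gamma f(x)+\tfrac12\|x-z_k\|^2,\qquad r_k=\nabla\phi_k,\qquad d_k=x_{k-1}-p_k,\qquad e_k=\widehat x_k-p_k,$$
$$m=1+\gamma\sigma,\qquad L=1+\gamma\beta,\qquad \chi=\frac Lm,\qquad \theta_G=\frac{L-m}{L+m}.$$
The parameters are integers $M,b\ge1$, tolerances $\theta_Q\in(0,1)$ and $c_A\in(0,\frac12)$, and scaling bounds $0<\underline h\le\overline h$. A run starts from $(z_0,x_{-1})$ and a possibly empty memory of exact secant pairs. Iteration $k$ has five steps.

1. Let $\vartheta_k$ be $\langle s,q\rangle/\|q\|^2$ for the newest stored pair, clipped to $[\underline h,\overline h]$. For an empty memory, use a prescribed value in this interval. Starting from $\vartheta_kI$, obtain $H_k$ by applying, for each stored pair from oldest to newest,
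$$H\mapsto\Big(I-\frac{sq^\top}{\langle s,q\rangle}\Big)H\Big(I-\frac{qs^\top}{\langle s,q\rangle}\Big)+\frac{ss^\top}{\langle s,q\rangle}.$$
2. Set $\bar r_k=r_k(x_{k-1})$ and $\widehat x_k=x_{k-1}-H_k\bar r_k$.
3. Accept $x_k=\widehat x_k$ if
$$\phi_k(\widehat x_k)-\phi_k(x_{k-1})\le c_A\langle\bar r_k,\widehat x_k-x_{k-1}\rangle<0,\qquad \|r_k(\widehat x_k)\|\le\frac{\theta_Q}{\chi}\|\bar r_k\|. \tag{2.1}$$
Otherwise obtain $x_k$ from $x_{k-1}$ by $b$ gradient steps on $\phi_k$ with step size $2/(m+L)$.
4. Store $s_k=x_k-x_{k-1}$ and $q_k=r_k(x_k)-\bar r_k$. Keep the newest $M$ pairs.
5. Set $z_{k+1}=z_k+2\alpha\big(P_{\gamma g}(2x_k-z_k)-x_k\big)$.

This is Algorithm 2.1 of [1] with $m_q=M$, $K\ge1$, $\bar\eta=\nu_{\rm qn}=1$, and a curvature threshold $\epsilon_{\rm curv}\le1/\chi$, which skips no pair.

As in the local theorem of [1], we consider runs with $d_k\ne0$ for all $k$. The proof of [1, Lemma 3.2] shows that
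$$t_k\le\theta_Q\ \text{ after an acceptance},\qquad \|x_k-p_k\|\le\theta_G^b\|d_k\|\ \text{ after a rejection}. \tag{2.2}$$
Hence $0<\|s_k\|\le2\|d_k\|$. A run is *convergent* if $x_k$ tends to the minimizer $x_\star$ and $z_k$ tends to the DRS fixed point $z_\star$. Every run is convergent under the small-gain hypotheses of [1, Theorem 3.1].

### 2.2. The model error and the certificate

Let $G=I+\gamma\nabla^2f(x_\star)$, and write $\widetilde v=G^{1/2}v$. Define
$$u_j=\widetilde s_j/\|\widetilde s_j\|,\qquad \Pi_j=I-u_ju_j^\top .$$
If $\ell$ pairs are stored at iteration $k$, set
$$W_k=\Pi_{k-1}\cdots\Pi_{k-\ell},\qquad X_k=W_k(I-\vartheta_kG)W_k^\top,\qquad \eta_k=\|W_k^\top u_k\|.$$
Finally, let $h_-=\min\{1,\underline hm\}$ and $h_+=\max\{1,\overline hL\}$.

**Lemma 2.1 (Projection form).** *On a convergent run,*
$$\widetilde e_k=X_k\widetilde d_k+o(\|d_k\|). \tag{2.3}$$
*For quadratic $f$, this holds at every iteration of any run, with no remainder. Moreover,*
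$$\|X_k\|\le h_+,\qquad \|X_ku_k\|\le h_+\eta_k,\qquad I-X_k\succeq h_-I. \tag{2.4}$$

*Proof.* If $q_j=Gs_j$, the update sends $I-G^{1/2}HG^{1/2}$ to $\Pi_j(I-G^{1/2}HG^{1/2})\Pi_j$. For quadratic $f$ we therefore have $G^{1/2}H_kG^{1/2}=I-X_k$. Also $\bar r_k=Gd_k$, which gives the exact identity.

In general, continuity of the Hessian gives $q_j=Gs_j+o(\|s_j\|)$ and $\bar r_k=Gd_k+o(\|d_k\|)$. The update is unchanged when a pair is rescaled. It is continuous on the compact set of pairs with $\|s\|=1$, $\|q\|\le L$, and $\langle s,q\rangle\ge m$. At most $M$ updates are composed, so $G^{1/2}H_kG^{1/2}=I-X_k+o(1)$. This proves (2.3).

The bounds (2.4) follow from $\|W_k\|\le1$ and $(1-h_+)I\preceq I-\vartheta_kG\preceq(1-h_-)I$. ∎

For quadratic $f$, the transported Dennis–Moré condition is $\|(H_k^{-1}-G)d_k\|=o(\|d_k\|)$. Since $e_k=H_k(H_k^{-1}-G)d_k$ and $H_k$ is bounded, it fails whenever $t_k\not\to0$.

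**Lemma 2.2 (Accurate candidates pass).** *Put $t_\ast=\min\{\theta_Q,1-2c_A\}/(2\chi^2)$. On a convergent run, every sufficiently late candidate with $t_k\le t_\ast$ is accepted. For quadratic $f$, this holds at every iteration of any run.*

*Proof.* The residual test follows from $\|r_k(\widehat x_k)\|\le Lt_k\|d_k\|\le\chi t_k\|\bar r_k\|$.

Let $\tau=\|\widetilde e_k\|/\|\widetilde d_k\|$, so that $\tau\le(1-2c_A)/2$. Up to terms $o(\|d_k\|^2)$, which vanish for quadratic $f$,
$$\phi_k(\widehat x_k)-\phi_k(x_{k-1})=-\tfrac12(1-\tau^2)\|\widetilde d_k\|^2,$$
$$-(1+\tau)\|\widetilde d_k\|^2\le\langle\bar r_k,\widehat x_k-x_{k-1}\rangle\le-(1-\tau)\|\widetilde d_k\|^2 .$$
Since $\frac12(1-\tau^2)-c_A(1+\tau)\ge(1-2c_A)/4$, both descent tests hold. ∎

### 2.3. The $\ell_1$ test problems

All examples use the following *standard setting*, with arbitrary $\gamma>0$:
$$g=\|\cdot\|_1,\qquad \alpha=\tfrac12,\qquad m=\tfrac{21}{20},\qquad L=16,\qquad \underline h\le\tfrac1{16},\qquad \overline h\ge1 .$$
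Clipping is then inactive. The small-gain condition of [1] becomes $\max\{\theta_Q,\theta_G^b\}<1/41$, and each example allows such parameters.

Given a symmetric $G$ with spectrum in $[m,L]$ and a vector $x_\star\in\{0,1\}^n$, the associated *test problem* has
$$f(x)=\frac1{2\gamma}\langle x-x_\star,(G-I)(x-x_\star)\rangle-\langle x_\star,x\rangle .$$
The vector $-\nabla f(x_\star)=x_\star$ lies in the relative interior of $\partial g(x_\star)$. Thus $x_\star$ is a strictly complementary minimizer, and $z_\star=(1-\gamma)x_\star$.

For test problems we measure $x_k,p_k$ from $x_\star$ and $z_k$ from $z_\star$. Put $Q=\operatorname{diag}(x_\star)$. As long as $\|2x_k-z_k\|<\min\{1,\gamma\}$, soft thresholding is affine, and
$$r_k(x)=Gx-z_k,\qquad p_k=G^{-1}z_k,\qquad z_{k+1}=(I-Q)z_k+(2Q-I)x_k. \tag{2.5}$$
The Jacobian of exact DRS is $L_\star=I-Q+(2Q-I)G^{-1}$. The iteration with (2.5) is homogeneous. Any bounded run of it becomes a run for the test problem after multiplication by a small constant.

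A *rotation block* with parameter $\xi=a+\mathrm ic$ is
$$G^{-1}=\begin{pmatrix}a&c\\c&1-a\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad L_\star=\begin{pmatrix}a&c\\-c&a\end{pmatrix}. \tag{2.6}$$
The eigenvalues of $G^{-1}$ are $\frac12\pm|\xi-\frac12|$. The spectrum of $G$ lies in $[m,L]$ whenever $\xi$ is within $10^{-3}$ of the arc $\{\frac14e^{\mathrm i\varphi}:\frac\pi6\le\varphi\le\frac\pi3\}$.

We fill unused dimensions with *idle coordinates*. These have $G=92/85$ and $Q=0$, and they start at zero.

Two constructions use steps that rotate rigidly. Suppose $U$ is orthogonal and commutes with $G$, and suppose $u_j=U^ju$ for the $\ell$ stored pairs. With $\Pi=I-uu^\top$, we have $W_k^\top=U^{k-\ell}(\Pi U)^\ell U^{-k}$. Hence
$$U^{-k}X_kU^k=(U^{-1}\Pi)^\ell(I-\vartheta_kG)(\Pi U)^\ell . \tag{2.7}$$

## 3. What a memory of $M$ pairs guarantees

The following theorem needs no structure in $g$ and no modulus of continuity for $\nabla^2f$.

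**Theorem 3.1 (Upper bound).** *Suppose the fallback is long enough that*
$$2\sqrt\chi\,h_+\theta_G^b\le t_\ast . \tag{3.1}$$
*Put $C_0=4\sqrt\chi\,h_+/h_-$. Every convergent run satisfies*
$$\limsup_{j\to\infty}\sum_{k=j}^{j+M}t_k^2\le C_0^2n \tag{3.2}$$
*and*
$$\bar t:=\limsup_{K\to\infty}\Big(\frac1K\sum_{k<K}t_k^2\Big)^{1/2}\le C_0\min\Big\{1,\sqrt{\frac n{M+1}}\Big\}. \tag{3.3}$$

### 3.1. Proof step 1: each window has a budget of $n$

**Lemma 3.2 (Window bound).** *For every $j\ge M$, we have $\sum_{k=j}^{j+M}\eta_k^2\le n$.*

*Proof.* Let $Z_j=I$ and $Z_{k+1}=Z_k\Pi_k$. In the Frobenius norm,
$$\|Z_k\|_F^2-\|Z_{k+1}\|_F^2=\|Z_ku_k\|^2.$$
For $j\le k\le j+M$, we have $W_k^\top=\Pi_{k-M}\cdots\Pi_{j-1}Z_k$, so $\eta_k\le\|Z_ku_k\|$. Sum over $k$ and use $\|Z_j\|_F^2=n$. ∎

### 3.2. Proof step 2: the tracking error is charged to the budget

**Lemma 3.3 (Pointwise estimate).** *Under the assumptions of Theorem 3.1, $t_k\le C_0\eta_k+o(1)$.*

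*Proof.* After an acceptance, $d_k=e_k-s_k$. Equation (2.3) becomes
$$(I-X_k)\widetilde e_k=-X_k\widetilde s_k+o(\|d_k\|).$$
By (2.4) and $\|s_k\|\le2\|d_k\|$, we obtain $t_k\le2\sqrt\chi\,(h_+/h_-)\eta_k+o(1)$.

After a rejection, write $d_k=(x_k-p_k)-s_k$. Equations (2.2)–(2.4) give
$$t_k\le\sqrt\chi\,h_+(2\eta_k+\theta_G^b)+o(1).$$
For large $k$, Lemma 2.2 gives $t_k>t_\ast$. By (3.1), the term containing $\theta_G^b$ is then at most $t_k/2$. Move it to the left side. ∎

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.3 give (3.2). Dividing the iterations into windows of length $M+1$ gives $\bar t\le C_0\sqrt{n/(M+1)}$. Lemma 2.1 also gives $t_k\le\sqrt\chi\,h_++o(1)$, which completes (3.3). ∎

**Corollary 3.4 (Gradient count).** *Under the same assumptions, the upper limit of the average number of new gradients per iteration is at most*
$$1+\frac{b\,C_0^2\,n}{t_\ast^2(M+1)}.$$

*Proof.* A late rejection has $t_k>t_\ast$ and costs $b$ extra gradients. Apply (3.3). ∎

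For fixed $c_A$ and fixed curvature and scaling bounds, a large multiple of $n/\theta_Q^2$ pairs therefore makes rejections rare. We next show that this much memory can be necessary.

## 4. Permanent rejection with insufficient memory

**Theorem 4.1 (Every candidate can fail).** *In the standard setting there are constants $c_1>0$ and $b_0$, depending only on $\underline h$ and $\overline h$, with the following property. For each $n\ge5$ and $b\ge b_0$ there is a test problem on $\mathbb R^n$ such that, whenever $M\ge1$ and*
$$\theta_Q<c_1\min\{1,\sqrt{n/M}\},$$
*there is a nonempty open set of points $(z_0,x_{-1})$ from which the run with empty initial memory converges, rejects every candidate, and satisfies*
$$t_k\ge c_1\min\{1,\sqrt{n/M}\}\qquad(k\ge0). \tag{4.1}$$
*The conclusion also holds if $\vartheta_k\in[\underline h,\overline h]$ is chosen by any other rule.*

Throughout the proof, $N=\lfloor(n+3)/8\rfloor$ and
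$$w=10^{-5}\min\{1,N/M\},\qquad \varphi_j=\frac\pi4+\frac{\pi j}{12N},\qquad w_j=w\,\frac{N-|j|}{N^2}\qquad(|j|<N).$$
The frequencies lie in $(\pi/6,\pi/3)$, and the weights sum to $w$.

### 4.1. Proof step 1: weak oscillations survive $M$ projections

**Lemma 4.2 (Survival).** *Let $U$ be orthogonal, and let $u$ be a unit vector with*
$$\langle U^\ell u,u\rangle=1-w+\sum_jw_j\cos(\ell\varphi_j)\qquad(\ell\ge0). \tag{4.2}$$
*Put $\Pi=I-uu^\top$ and $v_\ell=(\Pi U)^\ell u$. Then $\|v_\ell\|^2\ge w/16$ for $0\le\ell\le M$.*

*Proof.* The norms are nonincreasing, so it suffices to treat $\ell=M$. Let $a_\ell=\langle Uv_\ell,u\rangle$. Then $v_{\ell+1}=Uv_\ell-a_\ell u$, and
$$\|v_M\|^2=1-a_0^2-\sum_{\ell=1}^{M-1}a_\ell^2 .$$
Since $1-\cos\varphi_j\ge1/8$, we have $0\le a_0\le1-w/8$. Thus $1-a_0^2\ge w/8$.

Put $\kappa_\ell=\langle(U-I)U^\ell u,u\rangle$. The weights give a Fejér kernel:
$$\Big|\sum_jw_je^{\mathrm i\ell\varphi_j}\Big|=w\mathcal F(\ell),\qquad \mathcal F(\ell)=\Big|\frac1N\sum_{j=0}^{N-1}e^{2\pi\mathrm ij\ell/(24N)}\Big|^2\le1 .$$
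By Parseval's identity, $\mathcal F$ sums to $24$ over its period $24N$. Since $|\kappa_\ell|\le w(\mathcal F(\ell)+\mathcal F(\ell+1))$, it follows that
$$|\kappa_\ell|\le2w,\qquad \Gamma:=\sum_{\ell=0}^{M-1}|\kappa_\ell|\le2w(24+M/N)\le5\cdot10^{-4}.$$

For $\ell\ge1$ we have $v_\ell\perp u$, so $a_\ell=\langle(U-I)v_\ell,u\rangle$. Inserting $v_\ell=U^\ell u-\sum_{j<\ell}a_jU^{\ell-1-j}u$ gives the renewal identity
$$a_\ell=\kappa_\ell-\sum_{j=0}^{\ell-1}a_j\kappa_{\ell-1-j}.$$
Let $A=\sum_{\ell=1}^{M-1}|a_\ell|$. Summing gives $A\le\Gamma(2+A)$, and hence $A\le4\Gamma$. The same identity gives $|a_\ell|\le2w(2+A)\le8w$ for $1\le\ell<M$. Therefore $\sum_{\ell=1}^{M-1}a_\ell^2\le32\Gamma w\le w/16$. ∎

### 4.2. Proof step 2: the fallback iteration produces each frequency

If every candidate is rejected, then
$$x_k=p_k+\Phi d_k,\qquad \Phi=\Big(I-\frac{2G}{m+L}\Big)^b,\qquad \|\Phi\|\le\theta_G^b. \tag{4.3}$$
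Together with (2.5), this defines a linear map $\mathcal A:(z_k,x_{k-1})\mapsto(z_{k+1},x_k)$.

**Lemma 4.3 (Tuned blocks).** *There are absolute constants $b_1$ and $c_\ast>0$ such that the following holds for $b\ge b_1$ and $\varphi\in[\pi/6,\pi/3]$. For some rotation block, $\mathcal A$ has eigenvalues $\frac14e^{\pm\mathrm i\varphi}$ and two eigenvalues of modulus below $\frac18$. An eigenvector for $\frac14e^{\mathrm i\varphi}$ generates a nonzero step $s\in\mathbb C^2$ with*
$$\operatorname{dist}(G\widetilde s,\mathbb C\widetilde s)\ge c_\ast\|\widetilde s\|. \tag{4.4}$$
*There is also a scalar block with $Q=1$ for which $\mathcal A$ has the eigenvalue $\frac14$ and one eigenvalue of modulus below $\frac18$.*

*Proof.* With $\Phi$ replaced by zero, the eigenvalues of $\mathcal A$ are $\xi,\bar\xi,0,0$. The eigenvector for $\xi$ has $z=(1,\mathrm i)^\top$. On the compact parameter set described after (2.6), this eigenvalue is uniformly separated from the others. For large $b$, the true map therefore has a simple eigenvalue $\lambda(\xi)=\xi+O(\theta_G^b)$ that is continuous in $\xi$. Its conjugate is also an eigenvalue, and the other two tend to zero uniformly as $b\to\infty$.

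For large $b$, the map $\xi\mapsto\frac14e^{\mathrm i\varphi}+\xi-\lambda(\xi)$ sends the closed disc of radius $10^{-3}$ about $\frac14e^{\mathrm i\varphi}$ into itself. A fixed point gives the required block.

After normalization, $\widetilde s=G^{-1/2}(1,\mathrm i)^\top+O(\theta_G^b)$. The real symmetric matrix $G$ has distinct eigenvalues, so its eigenvectors are complex multiples of real vectors. The vector $G^{-1/2}(1,\mathrm i)^\top$ is not of this form. Compactness gives (4.4).

For the scalar block $G=1/y$, the eigenvalues at $\Phi=0$ are $y$ and $0$. The same argument applies on an interval about $y=\frac14$. ∎

### 4.3. Proof step 3: the model error leaves the span of the steps

*Proof of Theorem 4.1.* Take the scalar block and two copies of the rotation block for each $\varphi_j$. This uses $1+4(2N-1)\le n$ coordinates. Make the others idle. The problem does not depend on $M$.

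Identify the two copies for $\varphi_j$ with the real and imaginary parts of $\mathbb C^2$. Let $U$ be multiplication by $e^{\mathrm i\varphi_j}$ on this space and the identity on the scalar and idle coordinates. Then $U$ is orthogonal and commutes with $G$.

Start each block on its eigenvector from Lemma 4.3. Choose the amplitudes so that $u:=\widetilde s_0$ has squared norm $1-w$ in the scalar block and a component $u^{(j)}$ of squared norm $w_j$ in block $j$. The orbit of $\mathcal A$ satisfies $\widetilde s_k=4^{-k}U^ku$, and (4.2) holds. We estimate the candidates along this orbit. At iteration $k$, the memory contains $\ell=\min\{k,M\}$ pairs.

Let $\mathcal S$ be the sum of the scalar block and the planes $\mathbb Cu^{(j)}$. Let $P$ be the orthogonal projector onto $\mathcal S^\perp$. Then $P$ commutes with $U$, $P\Pi=P$, and $v_\ell\in\mathcal S$. By (2.7) and (4.4),
$$\|X_ku_k\|\ge\|P(I-\vartheta_kG)v_\ell\|=\vartheta_k\|PGv_\ell\|\ge\underline h\,c_\ast\|v_\ell'\|,$$
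where $v_\ell'$ is the part of $v_\ell$ outside the scalar block.

We have $\|v_0'\|^2=w$. For $\ell\ge1$, orthogonality to $u$ gives $\|v_\ell'\|^2\ge(1-w)\|v_\ell\|^2$. Lemma 4.2 now yields
$$\|X_ku_k\|\ge\underline h\,c_\ast\sqrt w/5. \tag{4.5}$$

By (4.3), $d_k=-(I-\Phi)^{-1}s_k$. Let $\Phi_0$ be the entry of $\Phi$ in the scalar block. The other blocks carry a part of $u_k$ of norm $\sqrt w$, so
$$4^k\widetilde d_k=-(1-\Phi_0)^{-1}u_k+O(\theta_G^b\sqrt w),$$
with an absolute constant. Combine this with (4.5) and Lemma 2.1. For $b_0$ large and a suitable $c_1>0$, we get
$$t_k\ge2c_1\min\{1,\sqrt{n/M}\}$$
for all $k$ and all $\vartheta_k\in[\underline h,\overline h]$.

The powers of $4\mathcal A$ are bounded. This follows from Lemma 4.3, because for large $b$ the idle coordinates contribute only eigenvalues near $7/92$ and $0$. A change of size $\delta$ in the starting point therefore changes $4^ks_k$ and $4^kd_k$ by $O(\delta)$. For each fixed value of $\vartheta_k$, it changes $t_k$ by $O(M\delta)$, uniformly in $k$ and $\vartheta_k$. Hence (4.1) holds along all orbits of $\mathcal A$ that start in a small open set.

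By (2.2), a candidate satisfying (4.1) is rejected. Induction on $k$ shows that the method follows these orbits. They converge, and the rescaling of Section 2.3 completes the proof. ∎

Theorem 4.1 allows arbitrarily large $b$, so it is compatible with (3.1). The two bounds therefore match.

**Corollary 4.4 (Worst-case order).** *In the standard setting, let $n\ge5$ and $M\ge1$. The supremum of $\bar t$ over all admissible $f$, all parameters $\theta_Q,c_A,b$ satisfying (3.1), and all convergent runs is*
$$\Theta\big(\min\{1,\sqrt{n/M}\}\big).$$
*The constants depend only on $\underline h$ and $\overline h$.*

## 5. The same order with a one-dimensional active subspace

In Section 4 the outer iteration supplies the oscillations. One might hope to replace $n$ in Theorem 3.1 by the dimension of the active subspace of exact DRS, or by the size of the support. The next theorem rules out both. Here the L-BFGS errors sustain the oscillations themselves.

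**Theorem 5.1 (Self-sustained tracking error).** *In the standard setting, fix $\theta_Q$, $c_A$, and $b$. There are absolute constants $0<c_2<C_2$, and a constant $C_3$ depending only on $\theta_Q$ and $c_A$, with the following property. If $n\ge3$ and $M\ge C_3n\log n$, there are a test problem on $\mathbb R^n$, a starting point, and an initial memory of $M$ exact pairs such that:*

*(a) $\nabla^2f$ is diagonal and $x_\star=(1,0,\dots,0)^\top$;*

*(b) $L_\star$ is diagonal, with first entry at least $\frac15$ and all other entries in $(0,\frac1{10}]$;*

*(c) the run converges and accepts every candidate;*

*(d) $t_k$ is independent of $k$, and $c_2\sqrt{n/M}\le t_k\le C_2\sqrt{n/M}$.*

By (b), an exact DRS run that starts near $z_\star$ with a nonzero error in the first coordinate approaches $z_\star$ along the first axis. Its active subspace, in the sense of [1, Proposition 5.6], is that axis.

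### 5.1. Proof step 1: a self-similar run reduces to one equation

Let $N=\lfloor(n-1)/2\rfloor$. We work in dimension $2N+1$ and add an idle coordinate if $n$ is even.

Choose distinct points $\zeta_1,\dots,\zeta_N$ on the open upper unit semicircle, and set $\zeta_{-j}=\bar\zeta_j$ and $\zeta_0=1$. Let $\nu$ be the probability measure with mass $\omega_j/M$ at each of $\zeta_{\pm j}$ and the remaining mass at $1$. Write $\omega_{-j}=\omega_j$ and $v_j=v(\zeta_j)$. Functions with $v_{-j}=\bar v_j$ form a real subspace of $L^2(\nu)$. It is identified isometrically with $\mathbb R^{2N+1}$ by the coordinates
$$\sqrt{\nu(\{1\})}\,v_0,\qquad \sqrt{2\omega_j/M}\,\operatorname{Re}v_j,\qquad \sqrt{2\omega_j/M}\,\operatorname{Im}v_j\qquad(1\le j\le N).$$

Let $U$ be multiplication by $\zeta$, and let $u=\mathbf 1$. Then $\Pi v=v-\int v\,d\nu$. Let $G^{-1}$ be multiplication by positive numbers $y_j=y_{-j}$, and let $Q$ retain only the value at $1$. Both are diagonal in the coordinates above.

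Put $\mu(\zeta)=\zeta/4$ and define
$$\widetilde x_k=\frac{\mu^{k+1}}{\mu-1},\qquad
\widetilde z_k=\begin{cases}\widetilde x_{k-1}&\text{at }\zeta=1,\\ \widetilde x_k/(1-\mu)&\text{elsewhere.}\end{cases} \tag{5.1}$$
These sequences satisfy the outer update in (2.5). They also give $\widetilde s_k=\mu^k$ and $\widetilde d_k=-\mu^kD$, where
$$D_0=\tfrac43(1-y_0),\qquad D_j=\Delta(\zeta_j,y_j)\quad(j\ne0),\qquad
\Delta(\zeta,y)=\frac1{1-\zeta/4}-\frac{y\,\zeta/4}{(1-\zeta/4)^2}.$$

Take $(s_j,Gs_j)$, $-M\le j<0$, as the initial memory. Then $u_j=U^ju$, and the scaling is the constant
$$\vartheta=\Big(\int y^{-1}\,d\nu\Big)^{-1}.$$
By (2.7), $X_k=U^kX_0U^{-k}$. The candidate equals $x_k$ exactly when $X_k\widetilde d_k=\widetilde d_k+\widetilde s_k$. For all $k$ at once, this is the equation
$$D-\mathbf 1=X_0D. \tag{5.2}$$
We solve it for the $2N+1$ real unknowns $y_0$ and $(y_j,\omega_j)_{j=1}^N$.

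### 5.2. Proof step 2: a decoupled equation has a nondegenerate root

We will approximate (5.2) at $\zeta_j$ by the equation $\Psi(\zeta_j,y_0;y_j,\omega_j)=0$, where
$$\Psi(\zeta,y_0;y,\omega)=\Delta(\zeta,y)-1-\Big(1-\frac{y_0}y\Big)e^{-\omega|1-\zeta|^2}\Big(\Delta(\zeta,y)-\tfrac43(1-y_0)\bar\zeta\Big).$$
Consider the point
$$\zeta=\mathrm i,\qquad y_0=\tfrac14,\qquad y=\tfrac{85}{92},\qquad \omega=\tfrac12\log\tfrac{1488}{85}\in(1,2).$$
There,
$$\Delta=\frac{24+\mathrm i}{23},\qquad \Delta-1=\frac{1+\mathrm i}{23},\qquad \Delta-\bar\zeta=\frac{24(1+\mathrm i)}{23},\qquad \Big(1-\frac{y_0}y\Big)e^{-2\omega}=\frac1{24}.$$
Thus $\Psi=0$. At the same point,
$$\partial_\omega\Psi=\frac{2(1+\mathrm i)}{23},\qquad \partial_y\Psi\in\frac{23}{24}\cdot\frac{32-60\mathrm i}{289}+\mathbb R(1+\mathrm i).$$
These two derivatives are linearly independent over $\mathbb R$.

The implicit-function theorem gives a closed arc $J$ about $\mathrm i$, a closed interval $Y$ about $\frac14$, a closed disc $\mathbb D$ about the above $(y,\omega)$, a number $\delta_0>0$, and a continuous map $\Xi$ into $\mathbb D$ such that
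$$\Psi\big(\zeta,y_0;\Xi(\zeta,y_0,R)\big)=R\qquad(\zeta\in J,\ y_0\in Y,\ R\in\mathbb C,\ |R|\le\delta_0). \tag{5.3}$$
We take these sets small enough that, throughout them,
$$\operatorname{Im}\zeta\ge\tfrac12,\quad \tfrac15\le y_0\le\tfrac13,\quad \tfrac9{10}\le y\le\tfrac{19}{20},\quad 1\le\omega\le2,\quad |\Delta(\zeta,y)-1|\ge\tfrac1{20}. \tag{5.4}$$
They do not depend on $n$ or $M$.

Let $\zeta_1,\dots,\zeta_N$ be the midpoints of $N$ equal subarcs of $J$, and put $\varepsilon=N\log(2N)/M$. For nonzero indices $j$ and $l$,
$$\max_j\frac1M\sum_{l\ne j}\frac1{|\zeta_j-\zeta_l|}=O(\varepsilon). \tag{5.5}$$

### 5.3. Proof step 3: the L-BFGS model nearly decouples the frequencies

**Lemma 5.2 (Frequency response).** *Let $\varepsilon$ be sufficiently small. For $y_0\in Y$, $(y_j,\omega_j)\in\mathbb D$, and $\max_j|v_j|\le1$,*
$$(X_0v)_0=O(N/M),$$
$$(X_0v)_j=\Big(1-\frac{y_0}{y_j}\Big)e^{-\omega_j|1-\zeta_j|^2}(v_j-\bar\zeta_jv_0)+O(\varepsilon)\qquad(j\ne0).$$
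*All constants are absolute.*

*Proof.* We work in complex $L^2(\nu)$. The mass away from $1$ is $O(N/M)$. A function $a$ that is $O(1)$ at all atoms therefore has $\int a\,d\nu=a_0+O(N/M)$. A function $a\perp\mathbf 1$ is determined by its values away from $1$. If these are $O(1)$, then $a_0=O(N/M)$.

For $a\perp\mathbf 1$, we have $\int\zeta a\,d\nu=\int(\zeta-1)a\,d\nu$. In the coordinates $(a_j)_{j\ne0}$, the restriction of $\Pi U$ to $\mathbf 1^\perp$ is thus the matrix $T$ given by
$$(Ta)_j=\zeta_ja_j-\sum_{l\ne0}\kappa_la_l,\qquad \kappa_l=\frac{\omega_l(\zeta_l-1)}M .$$
The restriction of $\Pi U^{-1}$ is the entrywise conjugate $\overline T$.

The vector with entries $(\zeta_j-\lambda)^{-1}$ is an eigenvector of $T$ whenever $\sum_l\kappa_l/(\zeta_l-\lambda)=1$. For a fixed $l$, write this equation as
$$\lambda=\zeta_l-\kappa_l\Big(1-\sum_{j\ne0,l}\frac{\kappa_j}{\zeta_j-\lambda}\Big)^{-1}. \tag{5.6}$$
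On the disc $|\lambda-\zeta_l|\le2|\kappa_l|$, we have $|\zeta_j-\lambda|\ge\frac12|\zeta_j-\zeta_l|$ for $j\ne l$. By (5.5), the sum in (5.6) is $O(\varepsilon)$. The right side therefore maps the disc into itself. It has a fixed point
$$\lambda_l=\zeta_l-\kappa_l(1+O(\varepsilon)).$$

The corresponding eigenvector matrix $S_{jl}=(\zeta_l-\lambda_l)/(\zeta_j-\lambda_l)$ has unit diagonal. By (5.5), its off-diagonal absolute row sums are $O(\varepsilon)$. Also,
$$|\lambda_l|^{2(M-1)}=e^{-\omega_l|1-\zeta_l|^2}+O(\varepsilon). \tag{5.7}$$
In the maximum-row-sum norm, we conclude that
$$T^{M-1}=S\operatorname{diag}(\lambda_l^{M-1})S^{-1}=\operatorname{diag}(\lambda_l^{M-1})+O(\varepsilon). \tag{5.8}$$

By (2.7),
$$X_0=U^{-1}\,(\Pi U^{-1})^{M-1}\,\big[\Pi(I-\vartheta G)\big]\,(\Pi U)^{M-1}\,(\Pi U).$$
Follow the value at $\zeta_j$, $j\ne0$, through these five factors from right to left, allowing an error $O(\varepsilon)$ at each stage.

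- The first factor gives $\zeta_jv_j-v_0$.
- The second multiplies by $\lambda_j^{M-1}$, by (5.8).
- The third multiplies by $1-y_0/y_j$. Indeed, $\vartheta=y_0+O(N/M)$, and the mean removed by $\Pi$ is $O(N/M)$ because the incoming value at $1$ is $O(N/M)$.
- The fourth multiplies by $\bar\lambda_j^{M-1}$.
- The fifth multiplies by $\bar\zeta_j$.

Equation (5.7) gives the stated formula. Before the last factor, the function is bounded and orthogonal to $\mathbf 1$. Its value at $1$ is therefore $O(N/M)$, and $U^{-1}$ leaves this value unchanged. ∎

### 5.4. Proof step 4: an exact run

*Proof of Theorem 5.1.* We have $\varepsilon\le1/C_3$, and $D$ is uniformly bounded on the parameter set $Y\times\mathbb D^N$. By Lemma 5.2 and conjugate symmetry, (5.2) is equivalent to
$$\tfrac43\big(\tfrac14-y_0\big)=R_0,\qquad \Psi(\zeta_j,y_0;y_j,\omega_j)=R_j\quad(1\le j\le N).$$
The remainders are continuous functions of all the unknowns. The first is real and $O(N/M)$, and the others are $O(\varepsilon)$.

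For large $C_3$, the map
$$\big(y_0,(y_j,\omega_j)_j\big)\longmapsto\Big(\tfrac14-\tfrac34R_0,\ \big(\Xi(\zeta_j,y_0,R_j)\big)_j\Big)$$
sends $Y\times\mathbb D^N$ continuously into itself. Brouwer's theorem gives a fixed point. By (5.3), it solves (5.2) exactly.

The bounds (5.4) put the spectrum of $G$ in $[m,L]$. The diagonal entries of $L_\star$ are $y_0$, the numbers $1-y_j$, and possibly $7/92$. This proves (a) and (b).

Along (5.1), $\widetilde e_k=\mu^k(\mathbf 1-D)$ and $\widetilde d_k=-\mu^kD$. Since $U$ commutes with $G$, the ratio $t_k$ is constant. Moreover,
$$\|\mathbf 1-D\|^2=\nu(\{1\})R_0^2+\frac2M\sum_{j=1}^N\omega_j|D_j-1|^2\asymp\frac NM$$
by (5.4). Thus $\|D\|\asymp1$. Since $N\asymp n$ and $\chi$ is fixed, (d) follows.

Finally, increase $C_3$ so that $C_2\sqrt{n/M}\le t_\ast$. Lemma 2.2 and induction show that the method accepts every candidate and follows (5.1). Rescaling as in Section 2.3 proves (c). ∎

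**Remark 5.3 (The role of discarding).** If $f$ is quadratic and all pairs are kept, the proof of Lemma 3.2 gives $\sum_k\eta_k^2\le n$. Lemma 3.3 then holds without a remainder. Under (3.1), full-memory BFGS therefore has $t_k\to0$ on the problems of Sections 4 and 5. The persistent error comes from discarding pairs.

## 6. One problem on which every finite memory fails

The problem in Theorem 5.1 depends on $M$, and its memory is prepared. Neither feature is needed for the qualitative failure.

**Proposition 6.1 (Failure in two variables).** *In the standard setting, take the rotation block with $\xi=\frac14e^{\mathrm i}$, and assume $\max\{\theta_Q,\theta_G^b\}\le10^{-3}$. In the shifted variables, let $z_0\ne0$ be sufficiently small, with $\|x_{-1}\|\le10\|z_0\|$ and $d_0\ne0$. For every finite $M$ and every initial memory, the run converges and $t_k\not\to0$.*

*Proof.* By (2.5),
$$z_{k+1}=L_\star z_k+(2Q-I)(x_k-p_k),$$
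where $\mathcal R=4L_\star$ is a rotation through one radian. If $\|x_{k-1}\|\le10\|z_k\|$, then (2.2) gives $\|x_k-p_k\|\le0.011\|z_k\|$. Consequently,
$$0.239\le\frac{\|z_{k+1}\|}{\|z_k\|}\le0.261,\qquad \|x_k\|\le10\|z_{k+1}\|,\qquad \|d_{k+1}\|\ge\Big(\frac{0.739}{16}-0.011\Big)\|z_k\|>0 .$$
By induction, the run is well defined, remains local, and converges.

Suppose $t_k\to0$. Lemma 2.2 shows that all late candidates are accepted. Hence $x_k-p_k=o(\|z_k\|)$, and
$$q_k=Gs_k=(L_\star-I)z_{k-1}+o(\|z_{k-1}\|).$$
The unit vectors $v_k=q_k/\|q_k\|$ satisfy $v_{k+1}=\mathcal Rv_k+o(1)$. Their cluster set is nonempty, closed, and invariant under an irrational rotation. It is therefore the whole circle.

Fix a unit vector $v$, and take a subsequence along which $v_{k-M}\to v$. For $0\le j\le M$, the vector $u_{k-M+j}$ tends to the normalization $a_j$ of $G^{-1/2}\mathcal R^jv$. The scaling tends to
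$$\vartheta(v)=\langle\mathcal R^{M-1}v,G^{-1}\mathcal R^{M-1}v\rangle .$$
Lemma 2.1 and $t_k\to0$ give $X_ku_k\to0$. In the plane, $I-aa^\top=a^\perp(a^\perp)^\top$, where $a^\perp$ is $a$ turned through a right angle. Passing to the limit gives
$$\langle a_{M-1}^\perp,a_M\rangle\,\Big(\prod_{j=1}^{M-1}\langle a_{j-1},a_j\rangle^2\Big)\,\big(1-\vartheta(v)\langle a_0^\perp,Ga_0^\perp\rangle\big)=0 .$$

The first factor never vanishes, because $\mathcal R$ has no real eigenvector. The quadratic form $\langle v,G^{-1}\mathcal Rv\rangle$ has trace $\cos1\ne0$, so the middle factor vanishes for only finitely many unit vectors $v$. By continuity, the last factor vanishes for all $v$.

Now choose $v$ to be an eigenvector of $G$. Then $a_0^\perp$ is the other eigenvector. The Rayleigh quotient $\vartheta(v)$ must equal the corresponding extreme eigenvalue of $G^{-1}$, which forces $\mathcal R^{M-1}v\perp v$. This is impossible, since $M-1\notin\frac\pi2+\pi\mathbb Z$. ∎

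## 7. Conclusion

Fixed-memory L-BFGS does not satisfy the transported Dennis–Moré condition in general, even for strictly complementary $\ell_1$-regularized quadratics. With bounded conditioning and scaling and a long enough fallback, it satisfies a mean-square estimate of order $\min\{1,n/M\}$. This order cannot be improved.

For small $\theta_Q$, guaranteeing that most candidates are accepted takes order $n/\theta_Q^2$ pairs. That is more storage than a dense BFGS matrix. A one-dimensional active subspace for exact DRS does not improve the worst-case tracking ratio when $M\ge Cn\log n$, because the model errors can keep the other directions excited.

These results concern undamped steps and a memory that discards its oldest pair. They do not cover other policies, such as displacement aggregation [14]. We have not determined the dependence on $\chi$. We also do not know whether the run of Theorem 5.1 attracts nearby runs, or whether its logarithmic restriction is necessary. The full-memory part of the question in [1], for nonquadratic $f$, is not treated here.

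## References

[1] M. Maharramov, *Curvature recycling Douglas–Rachford splitting: transported quasi-Newton models for expensive smooth proximal subproblems*, arXiv:2607.22895, 2026.

[2] J. Nocedal, *Updating quasi-Newton matrices with limited storage*, Math. Comp. 35 (1980).

[3] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program. 45 (1989).

[4] A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, arXiv:1810.00292.

[5] B. Liu, C. Li, and Z. Wen, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596, 2026.

[6] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl. 12 (1973).

[7] J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. 28 (1974).

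[8] S. Kwapień and J. Mycielski, *On the Kaczmarz algorithm of approximation in infinite-dimensional spaces*, Studia Math. 148 (2001).

[9] F. A. Grünbaum, L. Velázquez, A. H. Werner, and R. F. Werner, *Recurrence for discrete time unitary evolutions*, Comm. Math. Phys. 320 (2013).

[10] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim. 13 (2002).

[11] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program. 99 (2004).

[12] C. Poon and J. Liang, *Trajectory of alternating direction method of multipliers and adaptive acceleration*, Advances in Neural Information Processing Systems 32 (2019).

[13] G. H. Golub, *Some modified matrix eigenvalue problems*, SIAM Rev. 15 (1973).

[14] A. S. Berahas, F. E. Curtis, and B. Zhou, *Limited-memory BFGS with displacement aggregation*, Math. Program. 194 (2022).
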